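# Nodal domains of antisymmetric kernels with applications to Slater determinants and fermionic density matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the nodal domains of antisymmetric kernels. For $d$ particles, the antisymmetric Gaussian kernel has $d!$ nodal domains if the points of its center lie on a line and exactly two otherwise. This kernel is a scaling limit of every Slater determinant of analytic orbitals and governs Schrödinger heat kernels at short times, which leads to two results for arbitrary particle numbers. First, a ground state Slater determinant in a potential that is analytic outside a finite set has exactly two nodal domains, unless its orbitals separate in planar, cylindrical, or spherical coordinates, in which case it has $d!$. Second, the density matrix of every atom or molecule with interacting electrons has exactly two nodal domains in space and imaginary time, for all reference configurations outside an explicit degenerate set. This includes systems with both spins, where the noninteracting density matrix has four.

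## 1 Introduction

Antisymmetric kernels build the Pauli principle into a learning algorithm. Klus, Gelß, Nüske, and Noé [1] obtained such kernels by antisymmetrization, wrote the Gaussian one as a determinant, and used it to approximate fermionic wave functions. In their examples the particles move on a line, and the kernel cuts the state space into $d!$ regions of constant sign, called *nodal domains*. We ask what becomes of these regions when the particles move in the plane or in space, and how their number depends on the center of the kernel.

Nodal domains matter in quantum Monte Carlo, where fixed-node and restricted path algorithms confine random paths to them [2, 3]. Ceperley [2] showed that the nodal domains of a fermionic ground state are permuted copies of one another, see also [4]. He tested their connectivity by exchanging three particles, related high-temperature nodes to Voronoi polyhedra, and found numerically that free fermions have only two nodal domains. This is conjectured to be typical. Mitas [5, 6] proved it for noninteracting closed shells whose orbitals can be rearranged into monomials, and for several atomic states. He also argued in [6] that the free density matrix, which is the antisymmetric Gaussian kernel, has two nodal domains, and discussed interacting density matrices. The value two is thus due to these authors, but we know of no proof that covers every center, and the value is wrong for some centers. With two spin species, noninteracting systems have at least four nodal domains. Interactions were found to merge them for correlated trial functions of small systems [7] and for Bardeen–Cooper–Schrieffer trial functions of model systems [5, 6].

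In this work, we treat exact kernels and exact orbitals, without closed-shell or genericity assumptions on the system. Our results are the following:

- We determine the number of nodal domains of the antisymmetric Gaussian kernel for every center and bandwidth (Theorem 3.3).
- We show that every Slater determinant of analytic orbitals has such a kernel as a scaling limit (Proposition 3.5).
- We count the space-time nodal domains of antisymmetrized heat kernels, for one species in any Kato class potential (Theorem 4.4) and for two species with Coulomb interaction of any strength (Theorem 4.5).
- We classify the ground state Slater determinants that have more than two nodal domains (Theorem 5.3). None of them belongs to the Coulomb potential of a set of nuclei.

Section 2 fixes the notation and collects known results. Gaussian kernels are analyzed in Section 3 and heat kernels in Section 4. Section 5 contains the applications and Section 6 some open problems. Two longer computations are deferred to the appendices.

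## 2 Antisymmetric kernels and nodal domains

We first recall the kernels to be studied and a simple way of counting nodal domains.

### 2.1 Antisymmetric kernels

Let $d\ge2$, $\mathbb X=(\mathbb R^n)^d$, and $N=nd$. We write $z\cdot z'$ and $|z|$ for the inner product and norm of $\mathbb R^n$, and $\langle x,y\rangle$ and $\|x\|$ for those of $\mathbb X$. A permutation $\pi\in S_d$ acts by $\pi(x)=(x_{\pi(1)},\dots,x_{\pi(d)})$, and $A_d$ is the group of even permutations. The antisymmetric Gaussian kernel of [1] is

$$
k_a(x,y)=\frac1{d!}\det\Big(e^{-\frac{|x_i-y_j|^2}{2\sigma^2}}\Big)_{i,j=1}^d=\frac1{d!}\,e^{-\frac{\|x\|^2+\|y\|^2}{2\sigma^2}}\,F_y(x/\sigma^2),
\tag{1}
$$

where

$$
F_y(x)=\det\big(e^{x_i\cdot y_j}\big)_{i,j=1}^d=\sum_{\pi\in S_d}\operatorname{sgn}(\pi)\,e^{\langle x,\pi(y)\rangle}.
$$

We call $y$ the *center*. It is *collinear* if $y_1,\dots,y_d$ lie on an affine line.

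### 2.2 Nodal domains

**Definition 2.1 (Tiling property [2]).** The *nodal domains* of a continuous real function $f$ are the connected components of $\{f\ne0\}$. A nonzero antisymmetric function on $\mathbb X$ has the *tiling property* if $S_d$ acts transitively on its nodal domains.

**Lemma 2.2.** *Let $f$ have the tiling property.*

*(i) If some nodal domain is invariant under $A_d$, then $f$ has exactly two nodal domains.*

*(ii) If there is a continuous function $\rho\colon\mathbb R^n\to\mathbb R$ such that $f(x)=0$ whenever $\rho(x_i)=\rho(x_j)$ for some $i\ne j$, then $f$ has exactly $d!$ nodal domains.*

*Proof.* The number of nodal domains is the index of the stabilizer of any one of them. Odd permutations reverse the sign of $f$, so the stabilizer is contained in $A_d$. This gives (i). In (ii), the ordering of the numbers $\rho(x_i)$ is constant on each nodal domain, so the stabilizer is trivial. ∎

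### 2.3 Schrödinger heat kernels

Let $B$ denote Brownian motion. A real potential $V$ belongs to the *Kato class* if $\sup_x\mathbb E_x\int_0^t|V(B_s)|\,ds\to0$ as $t\to0$. This class is a vector space. It contains all bounded potentials and, for $n=3$, all many-particle Coulomb potentials. Let $g_t(x,y)$ be the heat kernel of $-\frac12\Delta$, a constant multiple of $t^{-N/2}e^{-\|x-y\|^2/(2t)}$.

**Theorem 2.3 ([9, Part B], [10]).** *Let $V$ be in the Kato class and $\mathcal H=-\frac12\Delta+V$. Then $e^{-t\mathcal H}$ has a symmetric integral kernel $p_t(x,y)$ that is jointly continuous in $t>0$, $x$, and $y$. It is given by $p_t=g_t\,w_t^V$, where*

$$
w_t^V(x,y)=\mathbb E\exp\Big(-t\int_0^1V\big((1-s)x+sy+\sqrt t\,\beta_s\big)\,ds\Big)
$$

*and $\beta$ is a standard Brownian bridge. For all $\varepsilon,T>0$, there is a constant $C$ such that*

$$
p_t(x,y)\le C\,t^{-N/2}\exp\Big(-\frac{\|x-y\|^2}{2(1+\varepsilon)t}\Big),\qquad 0<t\le T.
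\tag{2}
$$

## 3 Antisymmetric Gaussian kernels and their nodal domains

In this section, the points $y_1,\dots,y_d$ are distinct, since the kernel vanishes identically otherwise. By (1), it suffices to study $F_y$.

### 3.1 The tiling property

Although $F_y$ is not a ground state, it satisfies $\Delta F_y=\|y\|^2F_y$, and a maximum principle applies.

**Lemma 3.1.** *There is a nodal domain $\Omega$ of $F_y$ that contains $sy$ for all large $s$, and every nodal domain is a permuted copy of $\Omega$.*

*Proof.* Let $r=\|y\|>0$. We have $\langle y,\pi(y)\rangle<r^2$ for $\pi\ne\mathrm{id}$. If $r'\in(0,r)$ is close to $r$ and $R$ is large, the term $e^{\langle x,y\rangle}$ therefore exceeds the sum of all other exponentials on the connected set

$$
\mathcal C=\{x:\|x\|>R,\ \langle x,y\rangle>r'\|x\|\}.
$$

Let $\Omega$ be the nodal domain containing $\mathcal C$.

Suppose that a nodal domain $\Omega'$ is not a permuted copy of $\Omega$. After applying a transposition if necessary, $F_y>0$ on $\Omega'$. Since $\Omega'$ misses all permuted copies of $\mathcal C$, we have $F_y(x)\le Ce^{r'\|x\|}$ on $\Omega'$. Choose $\kappa\in(r',r)$ and define

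$$
\Phi(x)=\int_{\|\theta\|=1}e^{\kappa\langle\theta,x\rangle}\,d\theta .
$$

Then $\Delta\Phi=\kappa^2\Phi$, and $e^{r'\|x\|}/\Phi(x)\to0$ as $\|x\|\to\infty$. The quotient $F_y/\Phi$ vanishes on $\partial\Omega'$ and tends to zero at infinity in $\Omega'$, so it attains a maximum $M>0$ in $\Omega'$. At this point $F_y-M\Phi$ has a local maximum with value zero, and

$$
0\ge\Delta(F_y-M\Phi)=(r^2-\kappa^2)F_y>0,
$$

which is a contradiction. ∎

### 3.2 Nearest permutations

We call $\pi$ *nearest* to $x$ if it minimizes $\|x-\pi(y)\|$ or, equivalently, maximizes $\langle x,\pi(y)\rangle$. Let $U_y$ be the open set of all $x$ whose nearest permutations are all even. It is invariant under $A_d$. As in [2], we connect its parts by exchanging three particles. Suitable triples are supplied by a weighted Delaunay triangulation of the center.

**Lemma 3.2.** *If $y$ is not collinear, then all points $\pi(y)$ with $\pi\in A_d$ lie in the same component of $U_y$.*

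*Proof.* Given numbers $\eta_1,\dots,\eta_d$, define $\ell_j(z)=z\cdot y_j-\eta_j$. The nearest permutations to $x$ are the maximizers of $\sum_i\ell_{\pi(i)}(x_i)$. For $\eta_j=|y_j|^2/2$, it holds that

$$
\ell_i(y_i)>\ell_j(y_i)\quad\text{for all }j\ne i.
\tag{3}
$$

We perturb the $\eta_j$ generically, so slightly that (3) remains true. The sets $T(z)=\{j:\ell_j(z)=\max_l\ell_l(z)\}$, $z\in\mathbb R^n$, then index the simplices of a triangulation of the convex hull of the $y_j$, see [11, Chapter 2]. By (3), every $y_j$ is a vertex. The edge graph of the triangulation is connected, and every edge lies in a triangle because the convex hull has dimension at least two.

Let $T=T(z)$ be a triangle and $c$ a 3-cycle on $T$. The three points $y_j$, $j\in T$, are affinely independent. For each $i\in T$, we can thus find $\xi_i\in\mathbb R^n$ and $\alpha_i\in\mathbb R$ with

$$
\xi_i\cdot y_j+\alpha_i=\begin{cases}1,&j\in\{i,c(i)\},\\0,&j=c^2(i).\end{cases}
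$$

Define $x_i=z+\varepsilon\xi_i$ for $i\in T$ and $x_i=y_i$ for $i\notin T$. For $\varepsilon=0$, the nearest permutations are exactly the six permutations of $T$, since these alone maximize every summand $\ell_{\pi(i)}(x_i)$. For small $\varepsilon>0$, the tie is broken by

$$
\sum_{i\in T}\big(\xi_i\cdot y_{\pi(i)}+\alpha_i\big).
$$

This sum equals $3$ for $\mathrm{id}$ and $c$, $2$ for the transpositions, and $0$ for $c^2$. Hence the nearest permutations to $x$ are $\mathrm{id}$ and $c$.

By linearity, $\mathrm{id}$ is the only nearest permutation on the segment $(x,y]$, and $c$ is the only one on $(x,c(y)]$. Both segments and $x$ itself lie in $U_y$, so $c$ stabilizes the component of $U_y$ that contains $y$. The 3-cycles obtained from all triangles generate a transitive subgroup of $S_d$, and a transitive subgroup generated by 3-cycles is $A_d$. ∎

**Theorem 3.3.** *Let $y_1,\dots,y_d\in\mathbb R^n$ be distinct and $\sigma>0$. Then $k_a(\,\cdot\,,y)$ has exactly $d!$ nodal domains if $y$ is collinear and exactly two otherwise.*

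*Proof.* The tiling property holds by Lemma 3.1. If $y_j=z+c_je$ for some $z,e\in\mathbb R^n$ and $c_j\in\mathbb R$, then two rows of $(e^{x_i\cdot y_j})$ are proportional whenever $x_i\cdot e=x_l\cdot e$ with $i\neq l$. Lemma 2.2 (ii) applies.

Otherwise, let $\pi\in A_d$ and let $K\subset U_y$ be a path from $y$ to $\pi(y)$. By compactness, the largest exponent of an even term of $F_y$ exceeds all exponents of odd terms by a fixed amount on $K$. Thus $F_y>0$ on $sK$ for large $s$. This path joins $\Omega$ to $\pi(\Omega)$, so $\pi(\Omega)=\Omega$. Lemma 2.2 (i) applies. ∎

**Example 3.4.** For $n=1$, every center is collinear, and $d=3$ gives the six regions in [1, Figure 1(b)]. For $n=2$ and $y=(0,e_1,e_2)$, where $e_l$ is the $l$th unit vector, $F_y(x)$ is twice the signed area of the triangle with vertices $(e^{x_{i1}},e^{x_{i2}})$. The two nodal domains correspond to its two orientations. △

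### 3.3 Gaussian kernels as limits of Slater determinants

The kernel (1) is a particular Slater determinant. Conversely, every Slater determinant resembles this kernel in logarithmic coordinates when all particles approach one point at suitable rates. The substitution below is the one used in Viro's patchworking method [8].

**Proposition 3.5.** *Let $\phi_1,\dots,\phi_d\colon\mathbb R^n\to\mathbb R$ be continuous functions that are real analytic and linearly independent on a ball around $p$. Let $\psi(x)=\det(\phi_j(x_i))$.*

*(i) There are continuous maps $\Theta_\varepsilon\colon\mathbb R^n\to\mathbb R^n$, constants $c_\varepsilon\ne0$, and distinct $y_1,\dots,y_d\in\mathbb N_0^n$ such that, locally uniformly as $\varepsilon\to0$,*

$$
c_\varepsilon\,\psi\big(\Theta_\varepsilon(x_1),\dots,\Theta_\varepsilon(x_d)\big)\to F_y(x).
$$

*(ii) If the vectors $(\phi_j(p),\nabla\phi_j(p))\in\mathbb R^{n+1}$ span a space of dimension at least three, then $\psi$ has a nodal domain that is invariant under $A_d$.*

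*Proof.* Choose rationally independent $\gamma_1,\dots,\gamma_n\in(1,2)$ and give the monomial $(z-p)^q$ the weight $\gamma\cdot q$. Every nonzero function in the span of the $\phi_j$ has a unique Taylor term of least weight, whose exponent we call *initial*.

Exactly $d$ initial exponents occur. There cannot be more, because functions with different initial exponents are linearly independent. If there were fewer, some nonzero function in the span would have vanishing coefficients at all of them. The span therefore has a basis

$$
f_j(z)=(z-p)^{y_j}+\text{terms of larger weight},\qquad j=1,\dots,d,
$$

with distinct $y_j$. Define

$$
\Theta_\varepsilon(z)=p+\big(\varepsilon^{\gamma_1}e^{z_1},\dots,\varepsilon^{\gamma_n}e^{z_n}\big).
$$

By Taylor's theorem, $\varepsilon^{-\gamma\cdot y_j}f_j(\Theta_\varepsilon(z))\to e^{z\cdot y_j}$ locally uniformly. A change of basis multiplies $\psi$ by a nonzero constant, which proves (i).

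Monomials of degree at most one have weight below $2$, and all others have weight above $2$. If $y_j$ has degree at least two, it follows that $f_j(p)=0$ and $\nabla f_j(p)=0$. Under the assumption of (ii), at least three of the $y_j$ must hence belong to $\{0,e_1,\dots,e_n\}$, so $y$ is not collinear.

By Theorem 3.3, the set $\{F_y>0\}$ is connected. Join one of its points to all its even permutations by paths in this set, and let $K$ be the union of all even permutations of these paths. Then $K$ is compact, connected, and invariant under $A_d$. The same holds for its image under $\Theta_\varepsilon$, applied to each particle. By (i), $\psi$ has no zero on this image for small $\varepsilon$. The nodal domain containing the image is invariant under $A_d$. ∎

## 4 Antisymmetric heat kernels and their nodal domains

We now replace the Gaussian kernel by the heat kernel of a Hamiltonian and allow two spin species. Split $\{1,\dots,d\}$ into sets $I_\uparrow$ and $I_\downarrow$ of sizes $d_\uparrow\ge2$ and $d_\downarrow\ge0$. Let $G$ be the group of permutations that preserve both sets, $G^+=G\cap A_d$, and $G^0\subset G^+$ the subgroup of permutations that are even on each set. For a $G$-invariant potential $V$ in the Kato class, define

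$$
u(x,t)=\sum_{\pi\in G}\operatorname{sgn}(\pi)\,p_t\big(x,\pi(y)\big).
$$

Up to normalization, this is the fermionic density matrix at inverse temperature $t$ with reference configuration $y$. It satisfies $u(\pi(x),t)=\operatorname{sgn}(\pi)\,u(x,t)$ for $\pi\in G$. In this section, nearest permutations are taken in $G$.

**Definition 4.1 (Admissible center).** The center $y$ is *admissible* if the points of each species are distinct and, when there are at least three of them, not collinear.

### 4.1 Short-time behavior

Let $\overline V(x,x')=\int_0^1V((1-s)x+sx')\,ds$ be the mean of $V$ over a segment. The following estimates are standard, and we include the short proof.

**Lemma 4.2.** *As $t\to0$:*

*(i) $t\log w_t^V(x,x')\to0$ uniformly on bounded sets.*

*(ii) If $V$ is continuous near the segment $[x^*,x']$, then $w_t^V(x,x')=1-t\,\overline V(x,x')+o(t)$ uniformly for $x$ in a neighborhood of $x^*$.*

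*Proof.* By (2), $w_t^V\le Ce^{\varepsilon\|x-x'\|^2/(2t)}$ for every $\varepsilon>0$, and likewise for $-V$. The Cauchy–Schwarz inequality gives $w_t^Vw_t^{-V}\ge1$, and (i) follows.

For (ii), fix a small $\delta>0$. The event $\sqrt t\,\sup_s\|\beta_s\|>\delta$ has probability $O(e^{-c/t})$ for some $c>0$. By the Cauchy–Schwarz inequality and (i) for $2V$, it contributes $o(t)$ to $w_t^V$. On its complement, the integral in the exponent differs from $\overline V(x,x')$ by at most the local modulus of continuity of $V$ at $\delta$. Now let $t\to0$ and then $\delta\to0$. ∎

Part (i) and compactness yield the following *sign rule*: if all nearest permutations to all points of a compact set $K$ have the same sign, then $u(\,\cdot\,,t)$ has this sign on $K$ for all small $t$.

### 4.2 Node-avoiding paths

Let $y$ be admissible. Adapting the notion of reach from [2, 3], we call $(x,t)$ *reachable from* $\pi(y)$ if there is a continuous path $X\colon[0,t]\to\mathbb X$ with $X(s)=\pi(y)$ for all small $s$, $X(t)=x$, and

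$$
u(X(s),s)\ne0\quad\text{for }0<s\le t.
$$

Let $\Gamma$ be the set of all $\pi\in G$ that stabilize the nodal domain of $u(\,\cdot\,,t)$ containing $y$ for all sufficiently small $t$. It is a subgroup of $G^+$.

**Proposition 4.3.** *Let $y$ be admissible and $0<T\le\infty$. Then $G^0\subset\Gamma$, and $u$ has at most $[G:\Gamma]$ nodal domains in $\mathbb X\times(0,T)$. If $\Gamma=G^+$, it has exactly two, and every point with $u>0$ is reachable from $y$.*

*Proof.* For a species with at least three particles, move them along the paths of Lemma 3.2 while the other species rests at its center. All nearest permutations along these paths are even, so the sign rule gives $G^0\subset\Gamma$.

We will use the following observation. A path on which $u(\,\cdot\,,\delta)$ has no zero also avoids the zeros of $u(\,\cdot\,,s)$ for all $s$ in a short interval $[\delta',\delta]$, and can therefore be traversed during this interval.

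Let $u(x,t)\ne0$. We show that $(x,t)$ is reachable from some $\pi(y)$. Let $\mathcal B$ be a union of small closed balls around the points $\pi(y)$, $\pi\in G$. By the sign rule, there is $\delta_0>0$ such that $u$ has no zero in $\mathcal B\times(0,\delta_0]$. By (2),

$$
m(\delta):=\sup_{x'\notin\mathcal B}|u(x',\delta)|\to0\quad\text{as }\delta\to0.
$$

Let $B$ be Brownian motion started at $x$ and $0<\delta<\min(t,\delta_0)$. By the Feynman–Kac formula and the semigroup property,

$$
M_s=e^{-\int_0^sV(B_r)\,dr}\,u(B_s,t-s),\qquad0\le s\le t-\delta,
$$

is a continuous martingale. Let $\mathcal E$ be the event that it has no zero. Optional stopping gives $u(x,t)=\mathbb E[M_{t-\delta};\mathcal E]$. By (2), $\mathbb E\,e^{-\int_0^sV(B_r)dr}$ is bounded for $s\le t$, so the paths with $B_{t-\delta}\notin\mathcal B$ contribute $O(m(\delta))$.

For small $\delta$, some sample path in $\mathcal E$ must thus end in the ball around some $\pi(y)$. We rest at $\pi(y)$, move inside the ball to this endpoint just before time $\delta$, and then follow the sample path backwards. This shows that $(x,t)$ is reachable from $\pi(y)$.

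Consequently, every nodal domain in $\mathbb X\times(0,T)$ is a permuted copy of the one containing $(y,s)$ for small $s$. The stabilizer of the latter contains $\Gamma$, which proves the bound.

Finally, let $\Gamma=G^+$. The count is then two because $u$ takes both signs. If $u(x,t)>0$, the permutation $\pi$ found above is even and belongs to $\Gamma$. By the observation, we can move from $y$ to $\pi(y)$ during the initial resting period. ∎

If $d_\downarrow\le1$, then $G^0=G^+$, and we obtain the result for spin-polarized systems.

**Theorem 4.4.** *Let $d_\downarrow\le1$, let $V$ be any $G$-invariant potential in the Kato class, and let $y$ be admissible. Then $u$ has exactly two nodal domains in $\mathbb X\times(0,T)$ for every $0<T\le\infty$, and every point with $u>0$ is reachable from $y$.*

### 4.3 Two interacting species

For $d_\downarrow\ge2$, it remains to decide whether a pair of each species can be exchanged simultaneously. For the Gaussian kernel, two crossing nodal hypersurfaces prevent this. The idea that interactions open such crossings comes from [5, 7]. We show that the Coulomb interaction always does. Let $n=3$ and

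$$
V(x)=\sum_{i}v(x_i)+\lambda\sum_{i<j}\frac1{|x_i-x_j|},
\tag{4}
$$

where $v$ is in the Kato class of $\mathbb R^3$ and continuous outside a finite set $Z$.

**Theorem 4.5.** *Let $d_\uparrow,d_\downarrow\ge2$ and let $V$ be given by (4). Let $y$ be admissible, with $y_1,\dots,y_d$ distinct and not in $Z$, and let $0<T\le\infty$.*

*(i) If $\lambda=0$, then $u$ has exactly four nodal domains in $\mathbb X\times(0,T)$.*

*(ii) If $\lambda\ne0$, then it has exactly two, and every point with $u>0$ is reachable from $y$.*

*Proof.* Proposition 4.3 gives at most $[G:G^0]=4$ nodal domains. For $\lambda=0$, the function $u$ is a product of one factor for each species. All four pairs of signs occur, which proves (i).

Let $\lambda\ne0$. Choose $a,b\in I_\uparrow$ and $a',b'\in I_\downarrow$ that index a closest pair of points of $y$ in each species, and set $\tau=(a\,b)$ and $\tau'=(a'\,b')$. Since $G^0$ and $\tau\tau'$ generate $G^+$, it suffices to show that $\tau\tau'\in\Gamma$. Define

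$$
\Pi=\{\mathrm{id},\tau,\tau',\tau\tau'\},\qquad L=\{x:\langle x,y-\tau(y)\rangle=\langle x,y-\tau'(y)\rangle=0\}.
$$

*Step 1: a crossing point.* Place $x_a=x_b$ at the midpoint of $y_a$ and $y_b$, do the same for $a'$ and $b'$, and set $x_i=y_i$ otherwise. The midpoint of a closest pair is strictly closer to this pair than to the other points of the species. The set of nearest permutations to $x$ is therefore $\Pi$. This remains true on a relatively open neighborhood $O$ of $x$ in $L$.

A segment $[x,\pi(y)]$ can meet a singularity of $V$ only if some $x_i$ or some $x_i-x_j$, $i\ne j$, lies on one of finitely many lines determined by $y$ and $Z$. The maps $x\mapsto x_i$ and $x\mapsto x_i-x_j$ have rank at least two on $L$. After removing finitely many proper affine subspaces of $L$ from $O$, the potential is thus continuous near all these segments. On $O$, we define

$$
D(x)=\sum_{\pi\in\Pi}\operatorname{sgn}(\pi)\,\overline V\big(x,\pi(y)\big).
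$$

By Lemma A.1, there is $x^*\in O$ with $D(x^*)\ne0$. Replacing $y$ by $\tau(y)$ reverses the signs of $u$ and $D$. It does not affect whether $\tau\tau'\in\Gamma$, since $\tau$ commutes with $\tau\tau'$. We may hence assume that $D(x^*)<0$.

*Step 2: passing through the crossing.* The vectors $y-\tau(y)$ and $y-\tau'(y)$ are nonzero and orthogonal. Choose $\theta\in\mathbb X$ whose inner product with both is $1$, and let $x(s)=x^*+s\theta$ for $|s|\le\delta$. We take $\delta$ so small that, on this segment, Lemma 4.2 (ii) applies, $D<0$, and all $\pi(y)$ with $\pi\notin\Pi$ are strictly farther away than those with $\pi\in\Pi$.

Write $w_\pi=w_t^V(x(s),\pi(y))$. By Lemma 4.2 and the inequality of arithmetic and geometric means, uniformly in $s$,

$$
\begin{aligned}
\frac{u(x(s),t)}{g_t(x(s),\tau(y))}
&=w_{\mathrm{id}}\,e^{s/t}+w_{\tau\tau'}\,e^{-s/t}-w_\tau-w_{\tau'}+O(e^{-c/t})\\
&\ge2\sqrt{w_{\mathrm{id}}\,w_{\tau\tau'}}-w_\tau-w_{\tau'}+O(e^{-c/t})\\
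&=-t\,D(x(s))+o(t),
\end{aligned}
$$

where $c>0$. For small $t$, the function $u(\,\cdot\,,t)$ is thus positive on the whole segment.

The only nearest permutation on $[x(\delta),y]$ is $\mathrm{id}$, and the only one on $[x(-\delta),\tau\tau'(y)]$ is $\tau\tau'$. By the sign rule, $u(\,\cdot\,,t)$ is also positive on these two segments for small $t$. Hence $\tau\tau'\in\Gamma$, and Proposition 4.3 gives (ii). ∎

## 5 Applications

We now apply the results to ground states and to restricted path integrals.

### 5.1 Noninteracting fermions in an external potential

Let $n\ge2$, $d\ge3$, and $h=-\frac12\Delta+v$ on $\mathbb R^n$. We assume that $v$ is real analytic outside a finite set $Z$, that its negative part is in the Kato class, and that its positive part is locally in the Kato class. Suppose that the $d$ lowest min-max values $E_1\le\dots\le E_d$ of $h$ are eigenvalues, and let $\phi_1,\dots,\phi_d$ be any corresponding real orthonormal eigenfunctions. Degenerate levels and open shells are allowed.

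The orbitals are continuous, and $\phi_1$ can be chosen positive everywhere [9]. By elliptic regularity, they are analytic outside $Z$. The Slater determinant $\psi(x)=\det(\phi_j(x_i))$ is a ground state of $\sum_ih_i$ among antisymmetric functions, with energy $E=E_1+\dots+E_d$.

**Lemma 5.1 ([2, 4]).** *The function $\psi$ has the tiling property.*

*Proof.* Let $\mathcal U$ be the union of all permuted copies of one nodal domain and $\widetilde\psi=\psi\,\mathbf 1_{\mathcal U}$. Since $\psi$ is continuous and vanishes on $\partial\mathcal U$, the antisymmetric function $\widetilde\psi$ lies in the form domain and has gradient $\mathbf 1_{\mathcal U}\nabla\psi$. The energy form $\mathfrak q$ thus satisfies

$$
\mathfrak q(\widetilde\psi,\widetilde\psi)=\mathfrak q(\psi,\widetilde\psi)=E\,\|\widetilde\psi\|_{L^2}^2 .
$$

Hence $\widetilde\psi$ is a ground state too, and it is analytic on the connected set $(\mathbb R^n\setminus Z)^d$. It agrees with $\psi$ on an open set and therefore everywhere. ∎

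**Definition 5.2 (Separated orbitals).** The orbitals are *separated* if, after a Euclidean motion, there are coordinates $z=(\xi,\zeta)\in\mathbb R^k\times\mathbb R^{n-k}$ with $1\le k\le n$ such that

$$
\phi_j(z)=f_j(\rho(z))\,\chi(\zeta),\qquad j=1,\dots,d,
$$

with a common factor $\chi$. Here, $\rho(z)=\xi$ if $k=1$ and $\rho(z)=|\xi|$ if $k\ge2$.

**Theorem 5.3.** *The ground state $\psi$ has exactly $d!$ nodal domains if its orbitals are separated and exactly two otherwise.*

*Proof.* For separated orbitals, two rows of the Slater matrix are proportional whenever $\rho(x_i)=\rho(x_l)$ with $i\ne l$. Lemmas 5.1 and 2.2 (ii) give $d!$ nodal domains.

Otherwise, Lemma B.1 provides a point $p\notin Z$ at which the gradients of the ratios $\phi_j/\phi_1$ span a space of dimension at least two. At this point,

$$
(\phi_j,\nabla\phi_j)=\frac{\phi_j}{\phi_1}\,(\phi_1,\nabla\phi_1)+\phi_1\,\big(0,\nabla(\phi_j/\phi_1)\big),
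$$

so the vectors on the left span a space of dimension at least three. The claim follows from Proposition 3.5 (ii) and Lemmas 5.1 and 2.2 (i). ∎

**Remark 5.4.** For separated orbitals, the identity $v=E_1+\Delta\phi_1/(2\phi_1)$ shows that $v=v_1(\rho)+v_2(\zeta)$. If the potential is not of this form, all its ground state Slater determinants have two nodal domains, whatever the number of particles.

**Example 5.5.** Let $v(z)=\frac12\sum_l\omega_l^2z_l^2$ with $0<\omega_1<\omega_2\le\dots\le\omega_n$. If $\omega_2>(d-1)\,\omega_1$, only the first coordinate is excited, and there are $d!$ nodal domains. If $\omega_2<(d-1)\,\omega_1$, then $\phi_2/\phi_1$ is a multiple of $z_1$, while some other ratio depends on a further coordinate. The number of nodal domains drops to two. △

**Example 5.6.** Let $n=3$ and $v(z)=-\sum_\alpha q_\alpha/|z-R_\alpha|$ with finitely many nuclei of charges $q_\alpha>0$. For separated orbitals, $v_2$ is continuous, and so is $v_1$, except possibly at $\rho=0$ when $k\ge2$. The set of points near which $v$ is unbounded is then empty or the whole axis $\{\xi=0\}$. This excludes two or more nuclei. For one nucleus, $\phi_1,\phi_2,\phi_3$ would have to be radial, but the five lowest hydrogenic states span only two radial functions. Every ground state Slater determinant of every arrangement of nuclei therefore has exactly two nodal domains. △

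### 5.2 Restricted path integrals

The restricted path integral [2, 3] for the diagonal of the density matrix sums over node-avoiding paths from $y$ to its permutations. By the semigroup property,

$$
|G|\,u(y,t)=\|u(\,\cdot\,,t/2)\|_{L^2}^2 .
$$

For admissible $y$, this is positive for every $t$, since $u(\,\cdot\,,s)\not\equiv0$ for small $s$ and $e^{-s\mathcal H}$ is injective. Hence $u(\pi(y),t)>0$ for all $\pi\in G^+$.

Under the assumptions of Theorem 4.4 or Theorem 4.5 (ii), every permutation in $G^+$ is thus realized by a path that avoids the exact nodes, at every temperature. If the nodes of the Gaussian kernel are used instead, precisely the permutations in $G^0$ are realized. For a spin-polarized system, free-particle nodes consequently admit the correct permutations. For interacting electrons with $d_\uparrow,d_\downarrow\ge2$, they exclude exactly half of those that the exact nodes admit.

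## 6 Conclusion

We showed that the number of nodal domains of the antisymmetric Gaussian kernel depends only on whether its center is collinear. By passing to scaling and short-time limits, we then determined this number for noninteracting ground state Slater determinants and for interacting density matrices.

For heat kernels, the count refers to space and imaginary time together. We have not determined the number of nodal domains at a fixed time, and the results do not pass to the limit $t\to\infty$, so they do not give the count for interacting ground states. Example 5.5 shows that the count can change in this limit.

Other kernels are a further topic for future research. The antisymmetric polynomial kernels and the general Slater kernels of [1] do not satisfy the differential equation used in Lemma 3.1, and we do not know when they have the tiling property. It would also be useful to treat periodic boundary conditions and functions learned from several centers.

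## A Segment means of the Coulomb interaction

We use the notation of the proof of Theorem 4.5. Note that $L$ is defined by $x_a-x_b\perp y_a-y_b$ and $x_{a'}-x_{b'}\perp y_{a'}-y_{b'}$.

**Lemma A.1.** *If $\lambda\ne0$, then $D$ does not vanish identically on $O$.*

*Proof.* Let the indices $i,k$ range over $\{a,b\}$ and $j,l$ over $\{a',b'\}$. Set $\epsilon_a=\epsilon_{a'}=1$, $\epsilon_b=\epsilon_{b'}=-1$, and $q_{kl}=y_k-y_l\ne0$. Let $\Lambda\subset\mathbb R^3$ be the union of the four lines $\mathbb Rq_{kl}$. Define

$$
W(p,q)=\int_0^1\frac{ds}{|(1-s)p+sq|},\qquad Q(p)=\sum_{k,l}\epsilon_k\epsilon_l\,W(p,q_{kl}).
$$

The function $Q$ is analytic on $\mathbb R^3\setminus\Lambda$. A term of (4) cancels in $D$ unless it involves one of $a,b$ and one of $a',b'$. Since $\operatorname{sgn}(\pi)=\epsilon_i\epsilon_{\pi(i)}\epsilon_j\epsilon_{\pi(j)}$ for $\pi\in\Pi$, the remaining terms give

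$$
D(x)=\lambda\sum_{i,j}\epsilon_i\epsilon_j\,Q(x_i-x_j).
\tag{5}
$$

Each of the four maps $x\mapsto x_i-x_j$ sends $L$ onto $\mathbb R^3$. The set of $x\in L$ for which all four differences avoid $\Lambda$ is thus the complement of finitely many subspaces of codimension two, and is connected. Suppose that $D=0$ on $O$. By analyticity, the right-hand side of (5) then vanishes on this entire set.

Choose $e\perp y_a-y_b$ and $e'\perp y_{a'}-y_{b'}$ such that $e$, $e'$, and $e-e'$ lie outside $\Lambda$. For $p\notin\Lambda$ and large $R$, we insert $x_a=p$, $x_b=p+Re$, $x_{a'}=0$, and $x_{b'}=Re'$ to obtain

$$
Q(p)=Q(p+Re)+Q(p-Re')-Q\big(p+R(e-e')\big).
$$

Every segment occurring on the right has length of order $R$ and stays at a distance from the origin that is bounded below. The mean of $1/|z|$ over it is $O(\log R/R)$. Letting $R\to\infty$ shows that $Q=0$ on $\mathbb R^3\setminus\Lambda$.

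Now let $q=q_{aa'}$, let $\nu\perp q$ be a unit vector, and set $p=-\mu q+\varepsilon\nu$ with $\mu>0$. Then $p\notin\Lambda$ for small $\varepsilon>0$. As $\varepsilon\to0$, the term $W(p,q_{kl})$ stays bounded unless $q_{kl}=c_{kl}\,q$ with $c_{kl}>0$. In that case,

$$
W(p,q_{kl})=\int_0^1\frac{ds}{\sqrt{((\mu+c_{kl})s-\mu)^2|q|^2+(1-s)^2\varepsilon^2}}=\frac{2\log(1/\varepsilon)}{(\mu+c_{kl})\,|q|}+O(1).
$$

Summing over these pairs $(k,l)$, we obtain

$$
\sum\frac{\epsilon_k\epsilon_l}{\mu+c_{kl}}=0\quad\text{for all }\mu>0.
$$

The residue of this rational function at $\mu=-1$ is the sum of $\epsilon_k\epsilon_l$ over the pairs with $q_{kl}=q$. The pair $(a,a')$ contributes $1$. The pairs $(a,b')$ and $(b,a')$, the only ones with negative sign, do not occur, because $y_{a'}\ne y_{b'}$ and $y_a\ne y_b$. The residue is therefore positive, which is a contradiction. ∎

## B Orbitals that depend on one coordinate

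We work under the assumptions of Section 5.1 and use the theorem of Levi-Civita and Segre [12, Chapter 3]: a connected hypersurface in $\mathbb R^n$ with constant principal curvatures is an open part of a hyperplane or of a round cylinder $S^{k-1}\times\mathbb R^{n-k}$ with $2\le k\le n$.

**Lemma B.1.** *If the gradients of the ratios $r_j=\phi_j/\phi_1$ span a space of dimension at most one at every point outside $Z$, then the orbitals are separated.*

*Proof. Step 1: the level sets are parallel.* With $\mu_j=2(E_j-E_1)$, the ratios satisfy

$$
\Delta r_j+\nabla\log\phi_1^2\cdot\nabla r_j=-\mu_jr_j.
\tag{6}
$$

Near a point where $\nabla r_2\ne0$, every $r_j$ is an analytic function of $r_2$. Writing $r_3=S(r_2)$, we find from (6) that

$$
S''(r_2)\,|\nabla r_2|^2=\mu_2r_2S'(r_2)-\mu_3S(r_2).
$$

The function $S''$ does not vanish identically. Otherwise, $\phi_1,\phi_2,\phi_3$ would be linearly dependent on an open set, and hence everywhere. On a smaller open set, $|\nabla r_2|$ is thus a positive analytic function of $r_2$. We can therefore write $r_2=f(\rho)$ with $f'\ne0$ and an analytic function $\rho$ satisfying $|\nabla\rho|=1$. All $r_j$ are functions of $\rho$ on this set.

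*Step 2: the principal curvatures are constant.* After adding a constant to $\rho$, let $\Sigma$ be a small connected piece of $\{\rho=0\}$, with unit normal $\nu=\nabla\rho$. Then $\rho(p+s\nu(p))=s$ for $p\in\Sigma$ and small $s$. Let $\kappa_l(p)$ be the eigenvalues of $d\nu_p$ on the tangent space and

$$
J(p,s)=\prod_{l=1}^{n-1}\big(1+s\,\kappa_l(p)\big).
$$

In the coordinates $(p,s)$, we have $\Delta\rho=\partial_s\log J$, so (6) becomes

$$
f''+f'\,\partial_s\log(\phi_1^2J)=-\mu_2f.
$$

Integrating in $s$ shows that

$$
m(p,s)=\frac{\phi_1(p+s\nu(p))^2}{\phi_1(p)^2}\,J(p,s)
$$

is independent of $p$ for small $s$.

For each $z\in Z$, the set of $p\in\Sigma$ whose normal line passes through $z$ is closed. If one of these sets has an interior point, an open piece of $\Sigma$ lies on a sphere around $z$, and we replace $\Sigma$ by this piece.

Otherwise, we can shrink $\Sigma$ so that no normal line meets $Z$. Then $m(p,\,\cdot\,)$ is analytic on $\mathbb R$, and hence independent of $p$ for all $s$. Since $\phi_1>0$, its zeros are the numbers $-1/\kappa_l(p)$ with $\kappa_l(p)\ne0$, counted with multiplicity. The principal curvatures are thus constant.

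In both cases, the theorem of Levi-Civita and Segre applies. After a Euclidean motion, and after replacing $\rho$ by $\pm\rho$ plus a constant, $\rho$ is one of the functions in Definition 5.2. Moreover, $J$ does not depend on $p$, so $\partial_\rho\log\phi_1$ is a function of $\rho$ on an open set.

*Step 3: continuation.* Let $A=\{\xi=0\}$ if $k\ge2$ and $A=\emptyset$ if $k=1$. The gradients of the $r_j$ and of $\partial_\rho\log\phi_1$ are parallel to $\nabla\rho$ on an open set. By analyticity, the same holds on the connected set $\mathbb R^n\setminus(Z\cup A)$. The level sets of $\rho$ are connected, and all but finitely many of them miss $Z\cup A$. On each of these, the $r_j$ and $\partial_\rho\log\phi_1$ are constant. By continuity, each $r_j$ is a function of $\rho$ on all of $\mathbb R^n$.

Integrating $\partial_\rho\log\phi_1$ along the $\rho$-coordinate lines that miss $Z$ and using continuity again, we obtain $\phi_1=f_1(\rho)\,\chi(\zeta)$ for $k=1$. For $k\ge2$, we obtain $\phi_1=f_1(\rho)\,\chi(\xi/|\xi|,\zeta)$ outside $A$. In this case, for unit vectors $\theta,\theta'\in\mathbb R^k$,

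$$
\frac{\chi(\theta,\zeta)}{\chi(\theta',\zeta)}=\lim_{\rho\to0}\frac{\phi_1(\rho\theta,\zeta)}{\phi_1(\rho\theta',\zeta)}=1,
$$

because $\phi_1$ is continuous and positive on $A$. Thus $\chi$ depends only on $\zeta$, and the orbitals $\phi_j=r_j\phi_1$ are separated. ∎
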